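\documentclass[12pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,dsfont,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\real}{\mathds{R}}
\newcommand{\Ee}{\mathds{E}}
\newcommand{\Pp}{\mathds{P}}
\newcommand{\Qq}{\mathds{Q}}
\newcommand{\Ww}{\mathds{W}}
\newcommand{\I}{\mathds{1}}
\newcommand{\Escr}{\mathscr{E}}
\newcommand{\Hscr}{\mathscr{H}}
\newcommand{\Sscr}{\mathscr{S}}
\newcommand{\Rscr}{\mathscr{R}}
\newcommand{\Mscr}{\mathscr{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eup}{\mathrm{e}}
\newcommand{\iup}{\mathrm{i}}
\newcommand{\Vol}{\mathrm{Vol}}
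\DeclareMathOperator{\divi}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\allowdisplaybreaks

\title{\textbf{The empirical measure of a stably subordinated diffusion is not efficient: sharp minimax bounds in quadratic Wasserstein distance on closed manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A symmetric diffusion with unknown potential on a closed $d$-dimensional Riemannian manifold is subordinated by an $\alpha$-stable subordinator, $0<\alpha<1$, and observed up to time $T$. We ask how well any function of the path can approximate the invariant measure in mean squared $2$-Wasserstein distance. On H\"older balls of order $s\geq2$ we find the minimax rate in every dimension. In the critical case $(\alpha,d)=(1/2,3)$ the minimax risk is asymptotically $\frac{45}{68(1+s)}$ times the risk of the empirical measure, which was determined by Schilling and Wu. For $d<2(1+\alpha)$ we identify the local minimax constant and show that it is strictly smaller than the constant of the empirical measure. For $d>2(1+\alpha)$ we obtain the exact constant on local Sobolev balls of order $s>d+1$. Behind these results is the fact that, at high frequencies, the jumps allow one to multiply the variance of the empirical measure by a factor $\kappa_{\alpha,d}\in(1/2,1)$ which depends neither on the manifold nor on the potential.
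\end{abstract}

\section{Introduction and Main Results}

The Wasserstein distance between the empirical measure of an i.i.d.\ sample and its law has been studied since the work of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. In the critical dimension two, the exact constant is due to Ambrosio, Stra and Trevisan \cite{AST}. One may ask whether another function of the sample does better. If the unknown law has a regular density, then damping the high frequencies of the empirical measure improves the rate in dimensions $d\geq3$, see \cite{NWB,Divol}. At a fixed frequency nothing can be gained, since the sample mean of a test function is asymptotically efficient.

Much of this carries over to Markov processes. Time averages are efficient for Markov chains with an unknown kernel, reversible or not \cite{Penev,GW}, and for scalar diffusions with an unknown drift \cite{Kut}. For diffusions on compact manifolds, rates and limits for the empirical measure are given in \cite{WZ,WWZ,TWZ}. Divol, Gu\'erin, Nguyen and Tran \cite{DGNT} show that a smoothed empirical measure attains the minimax rate for $d\geq5$. Subordinated diffusions are treated by Wang and Wu \cite{WW}, Wang \cite{Wang}, and Schilling and Wu \cite{SW}, whose lower bounds concern the empirical measure only. Here we prove lower bounds for all functions of the path, and we construct estimators which attain them. It turns out that for a subordinated diffusion one can gain at each sufficiently high frequency separately.

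Let $(M,\rho)$ be a connected compact Riemannian manifold of dimension $d$ without boundary, with volume measure $\dd x$, and let $\alpha\in(0,1)$. To a probability measure $\mu(\dd x)=\eup^{V(x)}\,\dd x$ with $V\in C^2(M)$ we associate $L=\Delta+\nabla V\cdot\nabla$. The positive eigenvalues of $-L$ are $\lambda_1\leq\lambda_2\leq\dots$, with $L^2(\mu)$-orthonormal eigenfunctions $\phi_i$. Under $\Pp_\mu^x$ the process $(\X_t)_{t\geq0}$ starts at $x$ and has the generator $-(-L)^\alpha$. This is the setting of \cite{SW} with $Z=0$ and $\partial M=\emptyset$. For the stationary process and $\mu_T:=T^{-1}\int_0^T\delta_{\X_t}\,\dd t$, it is known from \cite[Theorem 1.1]{WW} and \cite[Theorems 1.1--1.3]{SW} that
\begin{gather}\label{known}
\Ee\left[\Ww_2^2(\mu_T,\mu)\right]\;
\begin{dcases}
\sim\frac1T\sum_{i=1}^\infty\frac{2}{\lambda_i^{1+\alpha}},&d<2(1+\alpha),\\
\sim\frac{\Vol(M)}{2\pi^2}\,\frac{\log T}{T},&d=2(1+\alpha),\\
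\asymp T^{-\frac2{d-2\alpha}},&d>2(1+\alpha).
\end{dcases}
\end{gather}
Since $0<\alpha<1$, the middle case means $(\alpha,d)=(1/2,3)$.

We regard $\mu$ as unknown. Fix a probability measure $\mu_0=\eup^{V_0}\dd x$ with $V_0\in C^\infty(M)$. We write $L_0$ for its generator, and $\omega_i^2$, $e_i$ for the corresponding $\lambda_i$, $\phi_i$. For $R>0$ consider the H\"older ball and the local Sobolev ball
\begin{align*}
\Hscr^s(R)&:=\Big\{(1+u)\mu_0:\ \mu_0(u)=0,\ \|u\|_{C^s}\leq R,\ 1+u\geq\tfrac1{1+R}\Big\},\\
\Sscr_T^s(R)&:=\Big\{(1+u)\mu_0:\ \mu_0(u)=0,\ \textstyle\sum_i\omega_i^{2s}\mu_0(ue_i)^2\leq R^2,\ \|u\|_\infty\leq\tfrac1{\log T}\Big\}.
\end{align*}
Every $\mu$ with $V\in C^2(M)$ belongs to some $\Hscr^2(R)$. An \emph{estimator} $\widehat\mu_T$ is a measurable function of $(\X_t)_{t\leq T}$ whose values are probability measures on $M$. The minimax risk over a class $\Mscr$ is
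\begin{gather*}
\Rscr_T(\Mscr):=\inf_{\widehat\mu_T}\sup_{\mu\in\Mscr}\Ee_\mu^x\left[\Ww_2^2(\widehat\mu_T,\mu)\right].
\end{gather*}
The estimator may depend on $M$, $\alpha$ and $\Mscr$. All our statements are uniform in the starting point $x$.

Let $j_\mu(x,y)\,\dd y$ be the intensity of the jumps from $x$. For $h\in C^2(M)$ with $\mu(h)=0$, the Fisher information per unit time is
\begin{gather*}
I_\mu(h):=\iint\Big(\frac{\dd}{\dd\epsilon}\Big|_{\epsilon=0}\log j_{(1+\epsilon h)\mu}(x,y)\Big)^2j_\mu(x,y)\,\dd y\,\mu(\dd x).
\end{gather*}
With the supremum taken over all such $h\neq0$, we set
\begin{gather*}
v_\mu(f):=\sup_h\frac{\mu(fh)^2}{I_\mu(h)},\qquad c_*(\mu):=\sum_{i=1}^\infty\frac{v_\mu(\phi_i)}{\lambda_i}.
\end{gather*}
Thus $v_\mu(f)$ is the Cram\'er--Rao bound for $\mu(f)$. Next, let
\begin{gather*}
\mathsf j(z):=\frac{4^\alpha\alpha\,\Gamma(\frac d2+\alpha)}{\pi^{d/2}\,\Gamma(1-\alpha)}\,|z|^{-d-2\alpha}
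\end{gather*}
be the jump kernel of $-(-\Delta)^\alpha$ on $\real^d$. For a unit vector $\xi$ we define $\mathsf n\in L^1(\real^d)$ and the constant $\kappa=\kappa_{\alpha,d}$ by
\begin{gather}\label{kappa}
\widehat{\mathsf n}(\zeta)=\int\eup^{-\iup\zeta\cdot z}\mathsf n(z)\,\dd z=\frac{|\zeta|^{2\alpha}-|\zeta-\xi|^{2\alpha}}{|\zeta|^2-|\zeta-\xi|^2},
\qquad
\frac1{\kappa}:=1+\frac12\int_{\real^d}\frac{|\mathsf n(z)|^2}{\mathsf j(z)}\,\dd z.
\end{gather}
Finally, put $d_*:=d-2(1+\alpha)$, $m:=s+1$ and $A_M:=(2\pi)^{-d}|\mathds S^{d-1}|\Vol(M)$. If $d_*>0$, let
\begin{gather*}
\Pi(T):=\frac{2m+d_*}{d_*}\,R^2\left(\frac{2mA_M}{(m+d_*)(2m+d_*)R^2\,T}\right)^{\frac{2m}{2m+d_*}}.
\end{gather*}

\begin{theorem}[Upper bound]\label{upper}
Let $\alpha\in(0,1)$, $s\geq2$ and $R>0$. There are estimators $\widehat\mu_T$ such that, uniformly in $\mu\in\Hscr^s(R)$ as $T\to\infty$,
\begin{gather*}
\Ee_\mu^x\left[\Ww_2^2(\widehat\mu_T,\mu)\right]\leq
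\begin{dcases}
\big(c_*(\mu)+o(1)\big)\,T^{-1},&d<2(1+\alpha),\\
\Big(\frac{\kappa}{1+s}\,\frac{\Vol(M)}{2\pi^2}+o(1)\Big)\frac{\log T}T,&d=2(1+\alpha),\\
C\,T^{-\frac{2(s+1)}{2s+d-2\alpha}},&d>2(1+\alpha).
\end{dcases}
\end{gather*}
If $d>2(1+\alpha)$ and $s>d+1$, then $\Rscr_T(\Sscr_T^s(R))\leq(1+o(1))\,\Pi(T/\kappa)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Let $\alpha\in(0,1)$, $s\geq2$ and $R>0$. As $T\to\infty$,
\begin{gather*}
\Rscr_T(\Hscr^s(R))\geq
\begin{dcases}
\big(c_*(\mu_0)-o(1)\big)\,T^{-1},&d<2(1+\alpha),\\
\Big(\frac{\kappa}{1+s}\,\frac{\Vol(M)}{2\pi^2}-o(1)\Big)\frac{\log T}T,&d=2(1+\alpha),\\
c\,T^{-\frac{2(s+1)}{2s+d-2\alpha}},&d>2(1+\alpha).
\end{dcases}
\end{gather*}
If $d>2(1+\alpha)$ and $s>d+1$, then $\Rscr_T(\Sscr_T^s(R))\geq(1-o(1))\,\Pi(T/\kappa)$.
\end{theorem}

\begin{theorem}\label{limit}
Let $\alpha\in(0,1)$ and $s\geq2$.
\begin{enumerate}[\upshape a)]
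\item If $(\alpha,d)=(1/2,3)$, then $\kappa=45/68$, and for every $R>0$
\begin{gather*}
\lim_{T\to\infty}\frac T{\log T}\,\Rscr_T(\Hscr^s(R))=\frac{45}{68\,(1+s)}\cdot\frac{\Vol(M)}{2\pi^2}.
\end{gather*}
\item In every dimension $\frac12<\kappa_{\alpha,d}<1$. Moreover, $\kappa_{\alpha,d}\to\frac12$ as $\alpha\to0$, and $\kappa_{\alpha,d}\to1$ as $\alpha\to1$.
\item If $d<2(1+\alpha)$, then $c_*(\mu)<\sum_i2\lambda_i^{-1-\alpha}$ for every $V\in C^2(M)$, and
\begin{gather*}
\lim_{R\to0}\limsup_{T\to\infty}\big|T\,\Rscr_T(\Hscr^s(R))-c_*(\mu_0)\big|=0.
\end{gather*}
\end{enumerate}
\end{theorem}

The regularity assumed in \cite{SW} is $s=2$. Uniformly on $C^2$-balls, the limit in \cite[Theorem 1.3]{SW} can therefore be multiplied by $15/68$, and by no smaller number. The factor $1/(1+s)$ comes from cutting off high frequencies. The factor $\kappa$ comes from the jumps, in the following way. The derivative of $\log j_\mu(x,y)$ splits into a part which is antisymmetric in $(x,y)$ and a part which is symmetric. The antisymmetric part alone would give $v_\mu(\phi_i)=2\lambda_i^{-\alpha}$, the asymptotic variance of $\sqrt T\mu_T(\phi_i)$. The symmetric part depends on the potential along the piece of the diffusion path that the jump skips. We show in Proposition~\ref{high} that both parts are of the same order, and that $v_\mu(\phi_i)\sim\kappa\cdot2\lambda_i^{-\alpha}$. There is no such effect for $\alpha=1$, where Girsanov's theorem gives the information $\frac12\mu(|\nabla h|^2)$.

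The statistical tools are classical: Le Cam's one-step correction with sample splitting \cite{vdV}, the van Trees inequality \cite{GL,GS}, and Pinsker's filter and prior \cite{Pinsker,BL}. The linearization of $\Ww_2$ is that of \cite{AST}. Likelihoods for diffusions sampled at unobserved random times appear, for parametric models, in \cite{AM}. What is new here is the analysis of $I_\mu$ in Sections~\ref{sec-info} and~\ref{sec-limit}, and the estimator built from it. We do not treat boundaries, an additional drift, $\Ww_p$ with $p\neq2$, or adaptation to an unknown $s$.

\begin{notation}
We write $a\lesssim b$ if $a\leq Cb$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$. The positive constants $c,C$ may depend on $M,\alpha,\mu_0,s,R$, on fixed H\"older exponents and on a bound for $\|V\|_{C^2}$, but not on $T$ or on $\mu$ itself. By $\|\cdot\|_2$ we mean the norm of $L^2(\dd x)$. For a bilinear form we abbreviate $D(h):=D(h,h)$. For a signed measure $\sigma$ with a square integrable density and total mass zero,
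\begin{gather*}
\|\sigma\|_{-1,\mu}^2:=\sup\left\{\sigma(f)^2:\mu(|\nabla f|^2)\leq1\right\}=\sum_{k}\lambda_k^{-1}\sigma(\phi_k)^2 .
\end{gather*}
\end{notation}

\section{The Fisher information of the jumps}\label{sec-info}

In this section $\mu=\eup^V\dd x$ and $\mu'=\eup^{V'}\dd x$ are probability measures whose potentials lie in a bounded subset of $C^2(M)$. Let $p_t$ and $G_\lambda$ be the kernels of $\eup^{tL}$ and $(\lambda-L)^{-1}$ with respect to $\mu$. Put $\ell(\dd t):=\frac\alpha{\Gamma(1-\alpha)}t^{-1-\alpha}\,\dd t$ and $c_\alpha:=\pi^{-1}\sin\pi\alpha$. By subordination \cite[Chapter 13]{SSV},
\begin{gather}\label{jump}
j_\mu(x,y)=\eup^{V(y)}\int_0^\infty p_t(x,y)\,\ell(\dd t)=c_\alpha\eup^{V(y)}\int_0^\infty\lambda^\alpha G_\lambda(x,y)\,\dd\lambda .
\end{gather}
The spectral gap and the two-sided Gaussian bounds for $p_t$ are uniform for bounded $V$, see \cite{SC}. If $p^\alpha_t$ is the transition density of $\X$ with respect to $\mu$, it follows that
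\begin{gather}\label{basic}
j_\mu(x,y)\asymp\rho(x,y)^{-d-2\alpha},\qquad\lambda_1\geq c,\qquad\|p_t^\alpha-1\|_\infty\lesssim\eup^{-ct}\quad(t\geq1).
\end{gather}
The operator $-L$ is unitarily equivalent to $-\Delta+\frac12\Delta V+\frac14|\nabla V|^2$. Hence $|\lambda_i-\omega_i^2|\leq C$, and Weyl's law
\begin{gather}\label{weyl}
\#\{i:\lambda_i\leq N^2\}\sim A_MN^d/d,\qquad N\to\infty,
\end{gather}
holds uniformly in $\mu$. The measure $J_\mu(\dd x,\dd y):=j_\mu(x,y)\,\dd y\,\mu(\dd x)$ is symmetric, and
\begin{gather*}
\Escr_\mu(h):=\|(-L)^{\frac\alpha2}h\|^2_{L^2(\mu)}=\frac12\iint(h(y)-h(x))^2\,\dd J_\mu\asymp[h]^2:=\iint\frac{(h(y)-h(x))^2}{\rho(x,y)^{d+2\alpha}}\,\dd x\,\dd y.
\end{gather*}
The common domain $H^\alpha$ of these forms embeds compactly into $L^2$, and it contains $C^\infty(M)$ as a dense subset.

We first control the dependence of the resolvent on $V$ in a weak norm. Write $\langle f,g\rangle_\lambda:=\nabla f\cdot\nabla g+\lambda fg$, $|f|_\lambda:=\langle f,\bar f\rangle_\lambda^{1/2}$ and $G_x^V:=G_\lambda(x,\cdot)$.

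\begin{lemma}\label{green}
Let $\eta\in(0,1)$ and $\overline G_\lambda(r):=(\lambda^{-1/4}+\lambda^{-1/2})\,r^{\frac12-d}\eup^{-c\sqrt\lambda r}$ with a small $c>0$. For $\lambda>0$ and $r=\rho(x,w)>0$,
\begin{gather*}
|G_x^V|_\lambda(w)\lesssim\overline G_\lambda(r),\qquad|G_x^{V'}-G_x^V|_\lambda(w)\lesssim\|V'-V\|_{C^\eta}\,\overline G_\lambda(r).
\end{gather*}
\end{lemma}

\begin{proof}
We prove the first estimate for complex $V$ in a bounded subset of $C^\eta$ with $|\operatorname{Im}V|\leq1$. Then $\operatorname{Re}\eup^V\geq c$, so the form $a_V(f,g):=\int\langle f,g\rangle_\lambda\eup^V\dd x$ is coercive. We use the $L^q$ and Schauder theory of elliptic systems in divergence form \cite[Chapters 5 and 7]{GM}. It shows that $a_V$ defines an isomorphism $W^{1,q}\to W^{-1,q}$ for $1<q<\infty$. For $q$ close to $1$ there is thus a unique $G_x^V\in W^{1,q}$ with $a_V(G_x^V,\psi)=\psi(x)$ for all smooth $\psi$. It is $C^1$ away from $x$, and there its values and gradients are holomorphic in $V$.

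Suppose that $\divi(\eup^V\nabla f)=\lambda\eup^Vf$ in a ball $U$ with centre $z$ and radius $\varrho\leq\operatorname{diam}M$. Following Agmon, we add a variable. The function $F(y,t):=f(y)\eup^{\iup\sqrt\lambda t}$ solves $\divi(\eup^V\nabla F)=0$ in $U\times\real$, and $|\nabla F|=|f|_\lambda$. The interior Schauder estimates for $F$ give, uniformly in $\lambda$,
\begin{gather}\label{mean}
|f(z)|\lesssim\varrho^{-\frac d2}\|f\|_{L^2(U)},\qquad|f|_\lambda(z)\lesssim\varrho^{-\frac d2}\big\||f|_\lambda\big\|_{L^2(U)}.
\end{gather}

Let $U_x,U_w$ be the balls of radius $r/4$ around $x$ and $w$, and put $b:=\||G_x^V|_\lambda\|_{L^2(U_w)}$. Let $f$ be the solution of
\begin{gather*}
a_V(f,\psi)=\int_{U_w}\big\langle\overline{G^V_x},\psi\big\rangle_\lambda\,\dd y\quad\text{for all }\psi.
\end{gather*}
The data are bounded, so $f\in W^{1,q}$ for all $q<\infty$, and the choice $\psi=G_x^V$ gives $f(x)=b^2$. Now we use an exponential weight as in \cite{Davies}. Take $\psi=\eup^{2\varphi}\bar f$ with $\varphi:=2c\sqrt\lambda\,\rho(\cdot,U_w)$. If $c$ is small, coercivity yields $\|\eup^\varphi|f|_\lambda\|_2\lesssim b$. So $g:=\eup^\varphi f$ satisfies $\|\nabla g\|_2+\sqrt\lambda\|g\|_2\lesssim b$. The one-dimensional inequality $\|g\|_\infty^2\lesssim\|g\|_{L^2}\|g\|_{W^{1,2}}$, applied along coordinate lines, shows that
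\begin{gather*}
\|g\|^2_{L^2(U_x)}\lesssim r\,\|g\|_2\|g\|_{W^{1,2}}\lesssim r\,(\lambda^{-1/2}+\lambda^{-1})\,b^2.
\end{gather*}
On $U_x$ the function $f$ solves the homogeneous equation, and $\varphi\geq c\sqrt\lambda r$. By the first inequality in \eqref{mean}, $b^2=f(x)\lesssim r^{d/2}\,\overline G_\lambda(r)\,b$. The second inequality in \eqref{mean}, applied to $G_x^V$ on $U_w$, now gives the first estimate.

For the second estimate we may assume that $\delta:=\|V'-V\|_{C^\eta}\in(0,1/2)$. It then follows from the Schwarz lemma, applied to $z\mapsto(\nabla G_x^{V+z(V'-V)},\sqrt\lambda\,G_x^{V+z(V'-V)})(w)$ on the disc $|z|<1/\delta$.
\end{proof}

For $x,y,w\in M$ let $r_1:=\rho(x,w)$, $r_2:=\rho(y,w)$ and
\begin{gather*}
H_{\mu,\mu'}(x,y,w):=c_\alpha\eup^{V(y)+V(w)}\int_0^\infty\lambda^\alpha\langle G_x^V,G_y^{V'}\rangle_\lambda(w)\,\dd\lambda,\qquad H_\mu:=H_{\mu,\mu},\\
\overline H(x,y,w):=(r_1r_2)^{\frac12-d}(r_1+r_2)^{-1-2\alpha}.
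\end{gather*}
Since $\int_0^\infty\lambda^\alpha\overline G_\lambda(r_1)\overline G_\lambda(r_2)\,\dd\lambda\lesssim\overline H$, Lemma~\ref{green} gives
\begin{gather}\label{Hbound}
|H_{\mu,\mu'}|\lesssim\overline H,\qquad|H_{\mu,\mu'}-H_\mu|+|H_{\mu'}-H_\mu|\lesssim\|V'-V\|_{C^\eta}\overline H.
\end{gather}
For $0\leq\beta\leq1$ we have, both on $M$ and on $\real^d$,
\begin{gather}\label{Hint}
\int r_2^\beta\,\overline H\,\dd w\lesssim\rho(x,y)^{\beta-d-2\alpha},\qquad\int\overline H\,\dd x\lesssim\rho(y,w)^{-d-2\alpha}.
\end{gather}
To see the first bound, treat separately the sets $\{r_1\leq\rho(x,y)/2\}$, $\{r_2\leq\rho(x,y)/2\}$ and the rest, on which $r_1\asymp r_2$. The second follows by polar coordinates around $w$. The first bound with $\beta=0$ and the Cauchy--Schwarz inequality show that, for every function $\Psi(x,y,w)$,
\begin{gather}\label{schur}
\iint\Big(\int|\Psi|\,\overline H\,\dd w\Big)^2\rho(x,y)^{d+2\alpha}\,\dd x\,\dd y\lesssim\iiint\Psi^2\,\overline H\,\dd x\,\dd y\,\dd w.
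\end{gather}
Define the \emph{score}
\begin{gather*}
S_\mu h(x,y):=\frac1{j_\mu(x,y)}\int\big(h(y)-h(w)\big)H_\mu(x,y,w)\,\dd w.
\end{gather*}

\begin{lemma}\label{pert}
We have $\int H_\mu(x,y,w)\,\dd w=j_\mu(x,y)$. If $\mu'=(1+h)\mu$, $\eta\in(0,1)$ and $\beta\in(0,1]$, then
\begin{gather*}
\Big|\frac{j_{\mu'}}{j_\mu}-1\Big|+|S_\mu h|\lesssim\|h\|_{C^\beta}\,\rho^\beta,\qquad
\Big|\frac{j_{\mu'}}{j_\mu}-1-S_\mu h\Big|\lesssim\|h\|_{C^\eta}\|h\|_{C^\beta}\,\rho^\beta .
\end{gather*}
\end{lemma}

\begin{proof}
Let $x\neq y$. Each of $G_x^V$ and $G_y^{V'}$ is $C^1$ near the pole of the other. After a partition of unity, each can be used as a test function for the other, so
\begin{gather*}
G_y^{V'}(x)=\int\langle G_x^V,G_y^{V'}\rangle_\lambda\eup^{V}\dd w,\qquad G_x^{V}(y)=\int\langle G_x^V,G_y^{V'}\rangle_\lambda\eup^{V'}\dd w.
\end{gather*}
For $V'=V$, this and \eqref{jump} prove the first claim. In general $\eup^{V'}=(1+h)\eup^V$, and the symmetry of the resolvent kernel gives
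\begin{gather}\label{resdiff}
\eup^{V'(y)}G_x^{V'}(y)-\eup^{V(y)}G_x^V(y)=\int\big(h(y)-h(w)\big)\langle G_x^V,G_y^{V'}\rangle_\lambda(w)\,\eup^{V(y)+V(w)}\,\dd w.
\end{gather}
Integrating in $\lambda$, we get $(j_{\mu'}-j_\mu)(x,y)=\int(h(y)-h(w))H_{\mu,\mu'}(x,y,w)\,\dd w$. The estimates follow from \eqref{basic}, \eqref{Hbound} and \eqref{Hint}.
\end{proof}

In particular, the Fisher information is the quadratic form of $I_\mu(g,h):=\iint S_\mu g\,S_\mu h\,\dd J_\mu$.

\begin{lemma}\label{form}
For $g,h\in H^\alpha$ and $f\in L^2$ one has
\begin{gather}
\tfrac12\Escr_\mu(h)\leq I_\mu(h)\lesssim[h]^2,\label{equiv}\\
|I_{\mu'}(g,h)-I_\mu(g,h)|+|\Escr_{\mu'}(g,h)-\Escr_\mu(g,h)|\lesssim\|V'-V\|_{C^1}[g][h],\label{cont}\\
I_{\mu'}(h\eup^{V-V'})\leq\big(1+C\|V'-V\|_{C^1}\big)I_\mu(h)\quad\text{if }\mu(h)=0,\label{contI}\\
v_{\mu'}(f)\leq\big(1+C\|V'-V\|_{C^1}\big)v_\mu(f),\label{contv}\\
v_\mu(f)\leq2\sum_k\lambda_k^{-\alpha}\mu(f\phi_k)^2\lesssim v_\mu(f)\lesssim\sum_i\omega_i^{-2\alpha}\mu_0(fe_i)^2.\label{vbound}
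\end{gather}
\end{lemma}

\begin{proof}
The kernel $H_\mu(x,y,w)/j_\mu(x,y)$ is symmetric in $(x,y)$, and its integral in $w$ is $1$. Therefore
\begin{gather}\label{split}
S_\mu h(x,y)=\frac{h(y)-h(x)}2+S_\mu^+h(x,y),\quad S_\mu^+h:=\frac{h(x)+h(y)}2-\int h(w)\frac{H_\mu}{j_\mu}\,\dd w,
\end{gather}
is the decomposition into an antisymmetric and a symmetric part. These are orthogonal in $L^2(J_\mu)$, so $I_\mu(h)=\frac12\Escr_\mu(h)+\|S^+_\mu h\|^2_{L^2(J_\mu)}$. The upper bound in \eqref{equiv} follows from \eqref{schur} with $\Psi=h(y)-h(w)$ and from \eqref{Hint}. The same argument, with \eqref{Hbound} and $|j_{\mu'}/j_\mu-1|\lesssim\|V'-V\|_{C^1}$, proves \eqref{cont}.

If $\mu(h)=0$, then $\|h\|_2\lesssim[h]$, and hence $[\chi h]\lesssim\|\chi\|_{C^1}[h]$ for all $\chi\in C^1$. Taking $\chi=\eup^{V-V'}-1$ we obtain \eqref{contI}. Now \eqref{contv} follows by duality, after exchanging $\mu$ and $\mu'$. Likewise, the first two inequalities in \eqref{vbound} are dual to \eqref{equiv}. The last one follows from \eqref{contv} and the first inequality for $\mu_0$.
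\end{proof}

By \eqref{equiv}, for each $f\in L^2$ there is a unique $h_f\in H^\alpha$ with $\mu(h_f)=0$ and
\begin{gather}\label{riesz}
I_\mu(h_f,h)=\mu(fh)\quad\text{for all }h\in H^\alpha\text{ with }\mu(h)=0.
\end{gather}
It depends linearly on $f$, and $v_\mu(f)=I_\mu(h_f)=\mu(fh_f)$. The next result is the key to all three theorems.

\begin{proposition}\label{high}
As $i\to\infty$, uniformly for $V$ in bounded subsets of $C^2(M)$,
\begin{gather*}
I_\mu(\phi_i)\sim\frac{\lambda_i^\alpha}{2\kappa},\qquad v_\mu(\phi_i)\sim\frac{2\kappa}{\lambda_i^\alpha}.
\end{gather*}
\end{proposition}

\begin{proof}
Set $D_\mu:=I_\mu-\frac1{2\kappa}\Escr_\mu$. We show that this form vanishes in the flat case and is compact on $M$.

\medskip\noindent
\textbf{Step 1:} The flat case. We use sans serif letters $\mathsf p_t,\mathsf G_\lambda,\mathsf H,\mathsf S^+,\mathsf I,\mathsf E$ for the objects that belong to $\Delta$ and Lebesgue measure on $\real^d$. For all $\lambda,r>0$ and each fixed $a\geq0$,
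\begin{gather}\label{laplace}
\int_0^\infty\eup^{-\lambda t}(\lambda t)^a\,t^{-\frac{d+1}2}\eup^{-cr^2/t}\,\dd t\lesssim\lambda^{-\frac14}r^{\frac12-d}\eup^{-c'\sqrt\lambda r}.
\end{gather}
Indeed, $(\lambda t)^a\eup^{-\lambda t/2}\lesssim(\lambda t)^{-1/4}$ and $\lambda t+cr^2/t\geq2\sqrt{c\lambda}\,r$. Hence $|\mathsf H|\lesssim\overline H$, and \eqref{split} and \eqref{equiv} hold on $\real^d$ as well.

Test the equation for $\mathsf G_x$ with $h\mathsf G_y$ and the equation for $\mathsf G_y$ with $h\mathsf G_x$. Adding the results and integrating by parts, we find
\begin{gather*}
\frac{h(x)+h(y)}2\,\mathsf G_\lambda(x-y)-\int h\,\langle\mathsf G_x,\mathsf G_y\rangle_\lambda\,\dd w=\frac12\int(-\Delta h)\,\mathsf G_x\mathsf G_y\,\dd w.
\end{gather*}
For $h(w)=\eup^{\iup\xi\cdot w}$ with $|\xi|=1$, this gives $\mathsf S^+h(0,z)=\mathsf n(z)/(2\mathsf j(z))$, where
\begin{gather}\label{nres}
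\mathsf n(z)=c_\alpha\int_0^\infty\lambda^\alpha\int\mathsf G_\lambda(w)\,\eup^{\iup\xi\cdot w}\,\mathsf G_\lambda(z-w)\,\dd w\,\dd\lambda .
\end{gather}
Write $\mathsf G_\lambda$ as the Laplace transform of $\mathsf p_t$ and insert the characteristic function of the Brownian bridge. This yields
\begin{gather}\label{nbridge}
\mathsf n(z)=\int_0^\infty\mathsf p_t(z)\,\mathsf b_t(z)\,\ell(\dd t),\qquad\mathsf b_t(z):=t\int_0^1\eup^{\iup a\xi\cdot z-a(1-a)t}\,\dd a.
\end{gather}
Since $|\mathsf b_t|\lesssim1\wedge t$, the function $\mathsf n$ is integrable, and we may take the Fourier transform under the $\lambda$-integral in \eqref{nres}. We obtain
\begin{gather*}
\widehat{\mathsf n}(\zeta)=c_\alpha\int_0^\infty\frac{\lambda^\alpha\,\dd\lambda}{(\lambda+|\zeta-\xi|^2)(\lambda+|\zeta|^2)},
\end{gather*}
which is the function in \eqref{kappa}. The map $\mathsf S^+$ commutes with translations, rotations and dilations. By Plancherel's theorem,
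\begin{gather}\label{flat}
\mathsf I(h)=\Big(\frac12+\frac14\int\frac{|\mathsf n|^2}{\mathsf j}\,\dd z\Big)\mathsf E(h)=\frac1{2\kappa}\,\mathsf E(h),\qquad h\in C_c^\infty(\real^d).
\end{gather}

\medskip\noindent
\textbf{Step 2:} Freezing the coefficients. In this step and the next, $V$ is smooth. Let $\delta$ be small, and identify $U:=B(x_0,\delta)$ with a Euclidean ball by normal coordinates. Constants do not depend on $x_0$, and only those written $C_\delta$ depend on $\delta$. The parametrix construction of the heat kernel \cite[Chapter 1]{Friedman}, \cite[Chapter VI]{Chavel} gives
\begin{gather}\label{param}
\big|\nabla_w^k\big(\eup^{V(x_0)}p_t(x,w)-\mathsf p_t(x-w)\big)\big|\lesssim(\delta+\sqrt t)\,t^{-\frac{d+k}2}\eup^{-c|x-w|^2/t}
\end{gather}
for $k=0,1$, $t\leq1$ and $x,w\in U$. For $t\geq1$ both kernels and their gradients are bounded. By \eqref{jump}, $|j_\mu/\mathsf j-1|\lesssim\delta$ on $U^2$. By \eqref{laplace},
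\begin{gather*}
\big|\eup^{V(x_0)}G_x^V-\mathsf G_x\big|_\lambda(w)\lesssim\sqrt\delta\;\overline G_\lambda(|x-w|),\qquad\lambda\geq1/\delta.
\end{gather*}
On $U^3$ the range $\lambda\leq1/\delta$ contributes at most $C(r_1r_2)^{\frac12-d}\delta^{-\frac12-\alpha}\lesssim\sqrt\delta\,\overline H$ to $H_\mu$ and to $\mathsf H$. Therefore
\begin{gather}\label{freeze}
|H_\mu-\mathsf H|\lesssim\sqrt\delta\;\overline H\quad\text{on }U^3.
\end{gather}

Let $h$ be smooth with support in $B(x_0,\delta/2)$. The number $I_\mu(h)^{1/2}$ is the norm of $\int(h(y)-h(w))H_\mu\,\dd w$ in $L^2(\eup^{V(x)}j_\mu^{-1}\dd x\,\dd y)$, and similarly on $\real^d$. If $h(y)\neq h(w)$ and $(x,y,w)\notin U^3$, then $r_1+r_2\geq\delta/2$. On both spaces,
\begin{gather*}
\int\I_{\{r_1+r_2\geq\delta/2\}}\overline H\,\dd x\leq C_\delta\,r_2^{\frac12-d}(1+r_2)^{-\frac12-2\alpha},
\end{gather*}
and the right-hand side is integrable in $y$ and in $w$. By \eqref{schur}, removing these triples changes $I_\mu(h)^{1/2}$ and $\mathsf I(h)^{1/2}$ by at most $C_\delta\|h\|_2$. On $U^3$ we use \eqref{freeze} and \eqref{schur}, and we get
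\begin{gather*}
\big|I_\mu(h)^{1/2}-\eup^{V(x_0)/2}\,\mathsf I(h)^{1/2}\big|\leq C\sqrt\delta\,[h]+C_\delta\|h\|_2.
\end{gather*}
The same estimate holds for $\Escr_\mu$ and $\mathsf E$. Now \eqref{flat} and Young's inequality give
\begin{gather}\label{garding}
|D_\mu(h)|\leq C\sqrt\delta\,[h]^2+C_\delta\|h\|_2^2.
\end{gather}

\medskip\noindent
\textbf{Step 3:} Localization. Choose finitely many smooth functions $\chi_a$, each supported in a ball of radius $\delta/2$, with $\sum_a\chi_a^2=1$. For any smooth $h$,
\begin{gather*}
S_\mu(\chi_ah)(x,y)-\chi_a(y)S_\mu h(x,y)=\frac1{j_\mu(x,y)}\int\big(\chi_a(y)-\chi_a(w)\big)h(w)H_\mu\,\dd w.
\end{gather*}
By \eqref{schur}, \eqref{Hint} and $\alpha<1$, the norm of this function in $L^2(J_\mu)$ is at most $C_\delta\|h\|_2$. Hence
\begin{gather*}
\Big|\Big(\sum\nolimits_aI_\mu(\chi_ah)\Big)^{1/2}-I_\mu(h)^{1/2}\Big|\leq C_\delta\|h\|_2 .
\end{gather*}
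The same holds for $\Escr_\mu$ and for $[\,\cdot\,]^2$. So \eqref{garding} extends to all $h\in H^\alpha$, with $C$ independent of $\delta$.

It follows that $D_\mu(h_n)\to0$ whenever $h_n\to0$ weakly in $H^\alpha$. By polarization, $D_\mu(g_n,h_n)\to0$ for any two weakly null sequences. Let $K$ be the bounded operator on $H^\alpha$ which represents $D_\mu$. Taking $h_n=Kg_n$ shows that $K$ is compact. Consequently,
\begin{gather}\label{compact}
\lim_{\epsilon\to0}\ \sup\big\{|D_\mu(g,h)|:\ [g]\leq1,\ [h]\leq1,\ \|g\|_2\leq\epsilon\big\}=0.
\end{gather}

\medskip\noindent
\textbf{Step 4:} Conclusion. A bounded set of potentials in $C^2$ can be covered by finitely many arbitrarily small $C^1$-balls whose centres are smooth and bounded in $C^2$. By \eqref{cont}, the limit \eqref{compact} holds uniformly on such a set. From \eqref{riesz} we get
\begin{gather*}
I_\mu(\phi_i)=\frac{\lambda_i^\alpha}{2\kappa}+D_\mu(\phi_i),\qquad
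1=I_\mu(\phi_i,h_{\phi_i})=\frac{\lambda_i^\alpha}{2\kappa}\,v_\mu(\phi_i)+D_\mu(\phi_i,h_{\phi_i}).
\end{gather*}
Here $\|\phi_i\|_2\asymp1$, $[\phi_i]^2\asymp\lambda_i^\alpha$ and $[h_{\phi_i}]^2\lesssim v_\mu(\phi_i)\leq2\lambda_i^{-\alpha}$. By \eqref{compact}, the two error terms are $o(\lambda_i^\alpha)$ and $o(1)$.
\end{proof}

\section{The upper bound -- proof of Theorem~\ref{upper}}

A short initial piece of the path gives a rough estimate of $\mu$, which we then correct with the jumps of the remaining path. For $s\geq2$ put
\begin{gather*}
N_T:=T^{\frac1{2s+d-2\alpha}},\qquad\delta_T:=N_T^{-s}\vee T^{-\frac12},\qquad\tau:=T/\log T.
\end{gather*}

We need three known facts. The first is the Bernstein inequality of Lezaud \cite{Lezaud}, see also \cite{GGW} and \cite[Proposition 2.2]{SW}. If $g$ is bounded, $\mu(g)=0$, and the initial law has the $\mu$-density $\varphi$, then
\begin{gather}\label{bern}
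\Pp\Big(\Big|\frac1t\int_0^tg(\X_{t'})\,\dd t'\Big|>r\Big)\leq2\|\varphi\|_{L^2(\mu)}\exp\Big[-\frac{tr^2}{2\sigma^2(g)+2\lambda_1^{-\alpha}\|g\|_\infty r}\Big],
\end{gather}
where $\sigma^2(g)=2\sum_k\lambda_k^{-\alpha}\mu(g\phi_k)^2$. The second is a consequence of the heat kernel bounds for $L_0$:
\begin{gather}\label{eigen}
\sum_{\omega_i\leq N}\big(e_i(y)^2+N^{-2}|\nabla e_i(y)|^2\big)\lesssim N^d,\qquad y\in M.
\end{gather}
For the third, fix a smooth $\Phi$ with $\I_{[0,1/2]}\leq\Phi\leq\I_{[0,1]}$ on $[0,\infty)$, and let $k_N(x,y):=\sum_i\Phi(\omega_i/N)e_i(x)e_i(y)$. The spectral description of the H\"older--Zygmund spaces \cite{SS} gives
\begin{gather}\label{jackson}
\sup_{y\in M}\big|u(y)-\mu_0\big(k_N(\cdot,y)u\big)\big|\lesssim N^{-s}\|u\|_{C^s}\qquad\text{if }\mu_0(u)=0.
\end{gather}

\begin{lemma}\label{pilot}
There is a function $\check\mu$ of $(\X_t)_{t\leq\tau}$, with values in a finite subset of $\Hscr^s(R)$, with the following property. For every $\mu\in\Hscr^s(R)$, outside an event of $\Pp_\mu^x$-probability $O(T^{-2})$,
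\begin{gather}\label{good}
\Big\|\frac{\dd\mu}{\dd\check\mu}-1\Big\|_{C^a}\lesssim\big(\delta_T\log^2T\big)^{1-\frac as},\qquad0\leq a\leq1.
\end{gather}
\end{lemma}

\begin{proof}
Let $N=N_T$, $\mu=(1+u)\mu_0$ and $\widetilde u(y):=(\tau-1)^{-1}\int_1^\tau k_N(\X_t,y)\,\dd t$. By \eqref{eigen} and \eqref{vbound}, the function $g:=k_N(\cdot,y)-\mu(k_N(\cdot,y))$ satisfies
\begin{gather*}
\|g\|_\infty\lesssim N^d,\qquad\sigma^2(g)\lesssim\sum_{\omega_i\leq N}\omega_i^{-2\alpha}e_i(y)^2\lesssim(1+N^{d-2\alpha})\log T\asymp T\delta_T^2\log T.
\end{gather*}
The law of $\X_1$ has a bounded density. Apply \eqref{bern} with $r=\delta_T\log^2T$. We have $\tau r^2/\sigma^2(g)\gtrsim\log^2T$ and $\tau r/\|g\|_\infty\gtrsim N^{s-2\alpha}$, so the probability in \eqref{bern} is at most $C\eup^{-c\log^2T}$.

By \eqref{eigen}, $k_N$ has a Lipschitz constant $\lesssim N^{d+1}$. A union bound over a net of polynomial size and \eqref{jackson} show that $\|\widetilde u-u\|_\infty\lesssim\delta_T\log^2T$ with probability $1-O(T^{-2})$. Fix a finite $\delta_T$-net of $\Hscr^s(R)$ for the uniform norm of the densities. Let $\check\mu=(1+\check u)\mu_0$ be the first element of this net which minimizes $\|\check u-\widetilde u\|_\infty$. On the same event $\|\check u-u\|_\infty\lesssim\delta_T\log^2T$. Since $\|\check u-u\|_{C^s}\leq2R$, interpolation gives \eqref{good}.
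\end{proof}

For the moment let $\check\mu\in\Hscr^s(R)$ be deterministic, and let $h_f$ be given by \eqref{riesz} for $\check\mu$. For $t\geq1$ put $\varepsilon:=t^{-1/(1-\alpha)}$, $F_f:=\I_{\{\rho>\varepsilon\}}S_{\check\mu}h_f$ and
\begin{gather}\label{onestep}
Y_t(f):=\check\mu(f)+\frac1t\bigg(\sum_{0<r\leq t}F_f(\X_{r-},\X_r)-\int_0^t\!\!\int F_f(\X_r,y)\,j_{\check\mu}(\X_r,y)\,\dd y\,\dd r\bigg).
\end{gather}
The sum has finitely many non-zero terms, and $Y_t(f)$ is linear in $f$. Since $F_f\in L^1(J_{\check\mu})$, it is almost surely well defined if the initial law has a density.

\begin{lemma}\label{step}
Let $\mu=(1+h)\check\mu\in\Hscr^s(R)$, $\eta\in(0,1)$ and $\beta\in(\alpha,1)$. For the stationary process with invariant measure $\mu$ and for $f\in L^2$,
\begin{gather*}
\Var Y_t(f)\leq\big(1+C\|h\|_{C^1}\big)\frac{v_\mu(f)}t,\qquad
|\Ee Y_t(f)-\mu(f)|\lesssim\Big(\|h\|_{C^\eta}\|h\|_{C^\beta}+\frac1t\Big)\|f\|_2.
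\end{gather*}
\end{lemma}

\begin{proof}
Compensating the sum with the true kernel $j_\mu$, we get
\begin{gather*}
Y_t(f)=\check\mu(f)+\frac{\mathcal M_t}t+\frac1t\int_0^tg(\X_r)\,\dd r,\qquad g(x):=\int F_f(x,y)\,(j_\mu-j_{\check\mu})(x,y)\,\dd y.
\end{gather*}
Here $\mathcal M$ is a martingale. By Lemma~\ref{pert},
\begin{gather*}
\Ee\mathcal M_t^2=t\iint F_f^2\,\dd J_\mu\leq t\,\big(1+C\|h\|_{C^1}\big)\,v_{\check\mu}(f).
\end{gather*}
The same lemma gives $\sup_x\int(j_\mu/j_{\check\mu}-1)^2j_{\check\mu}\,\dd y\lesssim\|h\|^2_{C^1}$. Hence $\mu(g^2)\lesssim\|h\|_{C^1}^2v_{\check\mu}(f)$ by the Cauchy--Schwarz inequality. The time average of $g$ has variance at most $2\mu(g^2)/(\lambda_1^\alpha t)$. Together with \eqref{contv}, this proves the first claim.

By \eqref{riesz}, $\mu(f)-\check\mu(f)=\check\mu(fh)=\iint S_{\check\mu}h_f\,S_{\check\mu}h\,\dd J_{\check\mu}$. Thus
\begin{gather*}
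\Ee Y_t(f)-\mu(f)=\iint S_{\check\mu}h_f\cdot\Big[\I_{\{\rho>\varepsilon\}}\big(1+h(x)\big)\Big(\frac{j_\mu}{j_{\check\mu}}-1\Big)-S_{\check\mu}h\Big]\,\dd J_{\check\mu}.
\end{gather*}
By Lemma~\ref{pert}, the bracket is bounded by $C\|h\|_{C^\eta}\|h\|_{C^\beta}\rho^\beta+C\rho\,\I_{\{\rho\leq\varepsilon\}}$. We have $\rho^\beta\in L^2(J_{\check\mu})$ because $\beta>\alpha$, and the last term has norm $\lesssim\varepsilon^{1-\alpha}=1/t$. Finally, $\|S_{\check\mu}h_f\|^2_{L^2(J_{\check\mu})}=v_{\check\mu}(f)\lesssim\|f\|_2^2$.
\end{proof}

\begin{lemma}\label{risk}
Let $(c_i)\subset[0,1]$ be a finitely supported sequence, which may depend on $T$, and let $Qf:=\sum_ic_i\mu_0(fe_i)e_i$. There are estimators $\widehat\mu_T$ such that, uniformly in $\mu=(1+u)\mu_0\in\Hscr^s(R)$,
\begin{gather*}
\Ee_\mu^x\left[\Ww_2^2(\widehat\mu_T,\mu)\right]^{\frac12}\leq(1+o(1))\Big(\|(u-Qu)\mu_0\|^2_{-1,\mu}+\frac{\Lambda_\mu(Q)}T\Big)^{\frac12}+o\big(\delta_T^{2-1/s}\big),
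\end{gather*}
where $\Lambda_\mu(Q):=\sum_k\lambda_k^{-1}v_\mu(Q\phi_k)$.
\end{lemma}

\begin{proof}
Take $\check\mu$ from Lemma~\ref{pilot}. Let $Y$ be the statistic \eqref{onestep}, computed from the path on $[2\tau,T]$ with $t=T-2\tau$. Define the signed measure
\begin{gather*}
\widetilde\mu:=\Big(1+\sum\nolimits_ic_iY(e_i)\,e_i\Big)\mu_0.
\end{gather*}
The probability measures $g\check\mu$ with $|g-1|\leq1/\log T$ form a convex set which is closed for $\|\cdot\|_{-1,\check\mu}$. Let $\widehat\mu_T$ be the projection of $\widetilde\mu$ onto this set.

The event on which \eqref{good} fails contributes $O(T^{-2})$ to the risk, which is negligible. If \eqref{good} holds and $T$ is large, then $\mu$ lies in the convex set. So $\|\widehat\mu_T-\mu\|_{-1,\check\mu}\leq\|\widetilde\mu-\mu\|_{-1,\check\mu}$, and the $\mu$-densities of $\check\mu$ and $\widehat\mu_T$ are $1+o(1)$. For a probability measure $\nu\geq(1-\epsilon)\mu$ with a bounded density, one has $\Ww_2^2(\nu,\mu)\leq(1-\epsilon)^{-1}\|\nu-\mu\|^2_{-1,\mu}$, see \cite{AST} or \cite[Lemma 3.1]{SW}. Therefore
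\begin{gather*}
\Ww_2^2(\widehat\mu_T,\mu)\leq(1+o(1))\,\|\widetilde\mu-\mu\|_{-1,\mu}^2.
\end{gather*}

Condition on the path up to time $\tau$. By \eqref{basic}, the conditional law of $\X_{2\tau}$ is at most $(1+o(1))\mu$. Up to this factor we may thus assume that $\check\mu$ is fixed and that the path on $[2\tau,T]$ is stationary. We have
\begin{gather*}
(\widetilde\mu-\mu)(f)=\big(Y(Qf)-\mu(Qf)\big)-\mu_0\big((u-Qu)f\big).
\end{gather*}
By Lemma~\ref{step}, $\Ee\|\widetilde\mu-\Ee\widetilde\mu\|_{-1,\mu}^2=\sum_k\lambda_k^{-1}\Var Y(Q\phi_k)\leq(1+o(1))\Lambda_\mu(Q)/T$. Choose $\beta>\alpha$ and $\eta>0$ with $\eta+\beta<1$. Since $\|Qf\|_2\lesssim\|\nabla f\|_2$, Lemma~\ref{step} and \eqref{good} also give
\begin{gather*}
\big\|\Ee\widetilde\mu-\mu+(u-Qu)\mu_0\big\|_{-1,\mu}\lesssim\big(\delta_T\log^2T\big)^{2-\frac{\eta+\beta}s}+T^{-1}=o\big(\delta_T^{2-1/s}\big).
\end{gather*}
The claim follows from the decomposition into bias and variance.
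\end{proof}

The number $\Lambda_\mu(Q)$ is the squared Hilbert--Schmidt norm of $Q$, acting on functions modulo constants, from the norm $\mu(|\nabla f|^2)^{1/2}$ to the norm $v_\mu(f)^{1/2}$. By \eqref{contv},
\begin{gather}\label{HS}
\Lambda_{\mu'}(Q)\leq\big(1+C\|V'-V\|_{C^1}\big)\Lambda_\mu(Q).
\end{gather}
This also applies to $c_*(\mu)=\Lambda_\mu(\mathrm{id})$.

\begin{proof}[Proof of Theorem~\ref{upper}]
\textbf{H\"older balls.} Take $N=N_T$ and $c_i=\I_{\{\omega_i\leq N\}}$. Note that $N^{-2-2s}=N^{d_*}/T$. Since $s\geq2$, we have $\delta_T^{2-1/s}\leq N^{-1-s}\vee T^{-1/2}$. By \eqref{jackson},
\begin{gather*}
\|(u-Qu)\mu_0\|^2_{-1,\mu}\lesssim N^{-2}\|u-Qu\|_2^2\lesssim N^{d_*}/T.
\end{gather*}
From \eqref{vbound} and Bessel's inequality we get
\begin{gather*}
\sum_{\lambda_k\leq N^2}\frac{v_\mu(\phi_k-Q\phi_k)}{\lambda_k}\lesssim N^{-2\alpha}\sum_{\lambda_k\leq N^2}\frac1{\lambda_k},\qquad
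\sum_{\lambda_k>N^2}\frac{v_\mu(Q\phi_k)}{\lambda_k}\lesssim N^{-2}\sum_{\omega_i\leq N}\omega_i^{-2\alpha}.
\end{gather*}
By \eqref{weyl}, both right-hand sides are at most $CN^{d_*}+o(1)$. Lemma~\ref{risk} now yields
\begin{gather*}
\Big(T\,\Ee_\mu^x\left[\Ww_2^2(\widehat\mu_T,\mu)\right]\Big)^{\frac12}\leq(1+o(1))\Big(\sum_{\lambda_k\leq N^2}\frac{v_\mu(\phi_k)}{\lambda_k}\Big)^{\frac12}+CN^{\frac{d_*}2}+o(1).
\end{gather*}
If $d_*<0$, the sum is at most $c_*(\mu)\leq C$. If $d_*>0$, it is $O(N^{d_*})$. If $d_*=0$, Proposition~\ref{high} and \eqref{weyl} show that it is asymptotic to
\begin{gather*}
2\kappa A_M\log N=\frac{\kappa}{1+s}\,\frac{\Vol(M)}{2\pi^2}\log T.
\end{gather*}
This proves the three bounds.

\medskip\noindent
\textbf{Sobolev balls.} Let $d_*>0$ and $s>d+1$. We use Pinsker's weights. Define $N\asymp N_T$, $c_i$ and $\sigma_i$ by
\begin{gather}\label{pinsker}
N^{2m+d_*}=\frac{(m+d_*)(2m+d_*)R^2T}{2\kappa mA_M},\qquad c_i:=\Big(1-\frac{\omega_i^m}{N^m}\Big)_+,\qquad\sigma_i^2:=\frac{2\kappa}{T\omega_i^{2\alpha}}.
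\end{gather}
For continuous $g\geq0$, $g\not\equiv0$, Weyl's law gives
\begin{gather*}
\sum_{\omega_i\leq N}\omega_i^{-2-2\alpha}g(\omega_i/N)\sim A_MN^{d_*}\int_0^1g(t)\,t^{d_*-1}\,\dd t.
\end{gather*}
Hence
\begin{gather}\label{pinsker2}
\sum_i\frac{\sigma_i^2}{\omega_i^2}\,c_i(1-c_i)\sim R^2N^{-2m},\qquad
\sum_i\frac{\sigma_i^2}{\omega_i^2}\,c_i\sim\frac{2m+d_*}{d_*}R^2N^{-2m}=\Pi(T/\kappa).
\end{gather}
By the Sobolev embedding, $\Sscr_T^s(R)\subset\Hscr^{s'}(R')$ for large $T$, where $s':=1+d/2>2$ and $R'$ is fixed. We apply Lemma~\ref{risk} to this H\"older ball. Its error term is $o(T^{-1/2})$, because $(2s'-1)/(2s'+d-2\alpha)\geq1/2$.

By interpolation, $\|u\|_{C^1}\to0$ uniformly on $\Sscr_T^s(R)$. In view of \eqref{HS}, we may replace $\|\cdot\|_{-1,\mu}$ and $\Lambda_\mu$ by $\|\cdot\|_{-1,\mu_0}$ and $\Lambda_{\mu_0}$. Since $1-c_i\leq(\omega_i/N)^m$, and by Proposition~\ref{high},
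\begin{gather*}
\|(u-Qu)\mu_0\|_{-1,\mu_0}^2\leq R^2N^{-2m},\qquad\frac{\Lambda_{\mu_0}(Q)}T\sim\sum_i\frac{\sigma_i^2}{\omega_i^2}\,c_i^2.
\end{gather*}
By \eqref{pinsker2}, the two right-hand sides add up to $(1+o(1))\Pi(T/\kappa)$.
\end{proof}

\section{The lower bound -- proof of Theorem~\ref{lower}}

For probability measures $P,P'$ let $\mathsf h^2(P,P'):=\int(\sqrt{\dd P}-\sqrt{\dd P'})^2$. In this section $\Pp_\mu^x$ denotes the law of the path on $[0,T]$.

\begin{lemma}\label{hell}
Let $V$ and $h$ range over bounded subsets of $C^2(M)$, with $\mu(h)=0$. For fixed $T$, uniformly as $\epsilon\to0$,
\begin{gather*}
4\epsilon^{-2}\,\mathsf h^2\big(\Pp_\mu^x,\Pp^x_{(1+\epsilon h)\mu}\big)\leq(T+C)\,I_\mu(h)+C\|h\|_{C^1}^2+o(1).
\end{gather*}
The constant $C$ does not depend on the bound for $h$.
\end{lemma}

\begin{proof}
Let $\mu':=(1+\epsilon h)\mu$, with diffusion generator $L'$, and let $f\in C^2(M)$. Balakrishnan's formula reads
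\begin{gather*}
-(-L)^\alpha f(x)=c_\alpha\int_0^\infty\lambda^\alpha\int\big(f(y)-f(x)\big)G_x^V(y)\,\eup^{V(y)}\,\dd y\,\dd\lambda.
\end{gather*}
Subtract it from the same formula for $L'$. By \eqref{resdiff}, Lemma~\ref{green} and \eqref{Hint}, the resulting double integral is dominated by $C\int\rho(x,y)^{2-d-2\alpha}\,\dd y<\infty$. Hence
\begin{gather}\label{gendiff}
(-L)^\alpha f(x)-(-L')^\alpha f(x)=\int\big(f(y)-f(x)\big)(j_{\mu'}-j_\mu)(x,y)\,\dd y.
\end{gather}

The ratio $q:=j_{\mu'}/j_\mu$ is bounded above and away from zero, and $|q-1|\lesssim\rho$. Under $\Pp_\mu^x$, let $\mathcal Z$ be the stochastic exponential of the compensated sum of the terms $q(\X_{t-},\X_t)-1$. The predictable bracket of this sum is at most $Ct$, so $\mathcal Z$ is a positive square integrable martingale. By Girsanov's theorem \cite[Chapter III]{JS} and \eqref{gendiff}, the measure $\mathcal Z_T\Pp_\mu^x$ solves the martingale problem for $-(-L')^\alpha$ on $C^2(M)$. This space is a core for $L'$, and hence for $-(-L')^\alpha$. So the solution is unique \cite[Theorem 4.4.1]{EK}, and $\mathcal Z_T\Pp_\mu^x=\Pp_{\mu'}^x$.

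Put $g(z):=\int(\sqrt q-1)^2j_\mu(z,y)\,\dd y$. It\^o's formula for $\sqrt{\mathcal Z}$ and the inequality $2\sqrt{\mathcal Z}\leq1+\mathcal Z$ give
\begin{gather*}
\mathsf h^2(\Pp_\mu^x,\Pp_{\mu'}^x)=2-2\,\Ee_\mu^x\sqrt{\mathcal Z_T}=\Ee_\mu^x\int_0^T\sqrt{\mathcal Z_t}\,g(\X_t)\,\dd t\leq\frac12\big(\Ee_\mu^x+\Ee_{\mu'}^x\big)\int_0^Tg(\X_t)\,\dd t.
\end{gather*}
By \eqref{basic}, the right-hand side is at most $\frac12(T+C)(\mu+\mu')(g)+\|g\|_\infty$. By Lemma~\ref{pert} with $\beta=1$, the function $4\epsilon^{-2}g$ converges uniformly to $\int(S_\mu h)^2j_\mu(\cdot,y)\,\dd y$. This limit is bounded by $C\|h\|^2_{C^1}$, and its $\mu$-integral is $I_\mu(h)$.
\end{proof}

Let $\psi_1,\dots,\psi_n$ be smooth functions with $\mu_0(\psi_i)=0$. For $\theta\in\real^n$ put $u_\theta:=\sum_i\theta_i\psi_i$ and $\mu_\theta:=(1+u_\theta)\mu_0$. Let $\pi$ be a compactly supported probability density on $\real^n$ such that $\sqrt\pi$ is Lipschitz. We write $\Qq(\dd\theta,\cdot):=\pi(\theta)\,\dd\theta\,\Pp^x_{\mu_\theta}$ for the joint law of $\theta$ and the path, and $\bar\theta$ for the conditional mean of $\theta$ given the path.

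An arbitrary estimator need not have a density, so $\Ww_2$ cannot be linearized around it. The first part of the next lemma avoids this by averaging the Kantorovich dual bound over the posterior. The second part is a van Trees inequality, proved through the Hellinger distance as in \cite{GS}.

\begin{lemma}\label{bayes}
Assume that $\|u_\theta\|_{C^2}\leq C$ and $\|u_\theta\|_{C^1}\leq\delta$ on the support of $\pi$, where $\delta$ is small. Then every estimator satisfies
\begin{gather}\label{dual}
\Ee_\Qq\left[\Ww_2^2(\widehat\mu_T,\mu_\theta)\right]\geq(1-C\delta)\,\Ee_\Qq\|\mu_\theta-\mu_{\bar\theta}\|^2_{-1,\mu_0}.
\end{gather}
Moreover, for all $i\leq n$ and $a\in\real^n\setminus\{0\}$,
\begin{gather}\label{trees}
\Ee_\Qq(\theta_i-\bar\theta_i)^2\geq\frac{a_i^2}{(1+C\delta)(T+C)\,I_{\mu_0}(u_a)+C\|u_a\|^2_{C^1}+4\|\partial_a\sqrt\pi\|^2_{L^2(\real^n)}}.
\end{gather}
\end{lemma}

\begin{proof}
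Let $f:=(-L_0)^{-1}(u_\theta-u_{\bar\theta})$. By the Schauder estimates, $\|\nabla^2f\|_\infty\leq C\delta$. Taylor's formula along a minimal geodesic gives
\begin{gather*}
2f(y)-2f(z)\leq2|\nabla f(y)|\,\rho(y,z)+C\delta\,\rho(y,z)^2\leq\frac{|\nabla f(y)|^2}{1-C\delta}+\rho(y,z)^2.
\end{gather*}
Integrating against an optimal coupling of $\mu_\theta$ and $\widehat\mu_T$, we obtain
\begin{gather*}
\Ww_2^2(\widehat\mu_T,\mu_\theta)\geq2(\mu_\theta-\mu_{\bar\theta})(f)+2(\mu_{\bar\theta}-\widehat\mu_T)(f)-\frac{1+\delta}{1-C\delta}\,\mu_0(|\nabla f|^2).
\end{gather*}
Given the path, $f$ has mean zero and $\mu_{\bar\theta}-\widehat\mu_T$ is fixed. So the middle term has expectation zero. Both $(\mu_\theta-\mu_{\bar\theta})(f)$ and $\mu_0(|\nabla f|^2)$ are equal to $\|\mu_\theta-\mu_{\bar\theta}\|^2_{-1,\mu_0}$. This proves \eqref{dual}.

Let $\Qq_\epsilon$ be the joint law of $\theta-\epsilon a$ and the path under $\Qq$, and let $b^2$ be the left-hand side of \eqref{trees}. Under $\Qq_\epsilon$ the function $\bar\theta_i-\theta_i$ has mean $\epsilon a_i$ and second moment $b^2+\epsilon^2a_i^2$. By the Cauchy--Schwarz inequality,
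\begin{gather*}
|\epsilon a_i|\leq\mathsf h(\Qq_\epsilon,\Qq)\Big(b+\sqrt{b^2+\epsilon^2a_i^2}\Big).
\end{gather*}
On the other hand, with $\pi_\epsilon:=\pi(\cdot+\epsilon a)$,
\begin{gather*}
\mathsf h^2(\Qq_\epsilon,\Qq)=\int(\sqrt{\pi_\epsilon}-\sqrt\pi)^2\,\dd\theta+\int\sqrt{\pi_\epsilon\pi}\;\mathsf h^2\big(\Pp^x_{\mu_\theta},\Pp^x_{\mu_{\theta+\epsilon a}}\big)\,\dd\theta.
\end{gather*}
We apply Lemma~\ref{hell} with $h=u_a/(1+u_\theta)$, use \eqref{contI}, and let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{gauss}
Let $N=N(T)$ satisfy $N^{d+2-2\alpha}=o(T)$, and put $u_\theta:=\sum_{\omega_i<N}\theta_ie_i$. Let $\|\cdot\|_T$ be a norm on the space of these $\theta$, and let $\Mscr_T:=\{\mu_\theta:\|\theta\|_T\leq1\}$. Assume that $\|u_\theta\|_{C^2}\leq C$ and $\|u_\theta\|_{C^1}=o(1)$, uniformly for $\|\theta\|_T\leq1$. Let $\gamma$ be the law of independent centred normal variables $\theta_i$ with variances $\tau_i^2=\tau_i^2(T)>0$. If $\gamma(\|\theta\|_T\leq1-\epsilon)\to1$ for some fixed $\epsilon>0$, then
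\begin{gather*}
\Rscr_T(\Mscr_T)\geq(1-o(1))\sum_{\omega_i<N}\frac{\omega_i^{-2}}{T\,I_{\mu_0}(e_i)+\tau_i^{-2}}.
\end{gather*}
\end{lemma}

\begin{proof}
Put $\chi(\theta):=1\wedge\epsilon^{-1}(1-\|\theta\|_T)_+$, and let $\pi$ be the density of $\chi^2\gamma/\gamma(\chi^2)$. Note that $\gamma(\chi^2)\to1$. Let $a$ be the $i$th unit vector. A line parallel to $a$ meets the unit ball of $\|\cdot\|_T$ in a segment of length at most $2/\|a\|_T$. For large $T$ this ball has $\gamma$-measure at least $1/2$, so $\|a\|_T\leq2/\tau_i$. Therefore, uniformly in $i$,
\begin{gather*}
2\|\partial_a\sqrt\pi\|_{L^2}\leq\gamma(\chi^2)^{-\frac12}\Big(\frac1{\tau_i}+\frac{2\|a\|_T}\epsilon\,\gamma\big(\|\theta\|_T>1-\epsilon\big)^{\frac12}\Big)\leq\frac{1+o(1)}{\tau_i}.
\end{gather*}
By \eqref{eigen} and \eqref{equiv}, $\|e_i\|_{C^1}^2\lesssim\omega_i^{d+2}=o(T\,I_{\mu_0}(e_i))$, uniformly for $\omega_i<N$. The claim now follows from Lemma~\ref{bayes}, since $\|\mu_\theta-\mu_{\bar\theta}\|^2_{-1,\mu_0}=\sum_i\omega_i^{-2}(\theta_i-\bar\theta_i)^2$.
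\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix a small $\epsilon>0$.

\medskip\noindent
\textbf{Case 1:} $d<2(1+\alpha)$. Fix $n_0\geq1$. The span of the $e_i$ is dense in the centred functions of $H^\alpha$. So there is an $n\geq n_0$ such that for each $i\leq n_0$ some $a\in\real^n\setminus\{0\}$ satisfies
\begin{gather*}
a_i^2\geq(1-\epsilon)\,v_{\mu_0}(e_i)\,I_{\mu_0}(u_a),\qquad u_a=\sum_{k\leq n}a_ke_k.
\end{gather*}
Use Lemma~\ref{bayes} with $\psi_i=e_i$ and with a fixed prior rescaled by the factor $T^{-1/4}$. For large $T$ it is carried by $\Hscr^s(R)$, and $\|\partial_a\sqrt\pi\|^2_{L^2}=O(\sqrt T)$. Hence
\begin{gather*}
\liminf_{T\to\infty}T\,\Rscr_T(\Hscr^s(R))\geq(1-\epsilon)\sum_{i\leq n_0}\omega_i^{-2}v_{\mu_0}(e_i).
\end{gather*}
Now let $n_0\to\infty$ and $\epsilon\to0$.

\medskip\noindent
\textbf{Case 2:} $(\alpha,d)=(1/2,3)$. We use Lemma~\ref{gauss} with
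\begin{gather*}
N:=T^{\frac{1-\epsilon}{2s+2}},\qquad\tau_i^2:=\frac{\log T}{T\omega_i},\qquad\|\theta\|_T:=\|u_\theta\|_{C^s}\log T.
\end{gather*}
Then $\Mscr_T\subset\Hscr^s(R)$ for large $T$. Choose $s'>s$ with $(1-\epsilon)(s'+1)<s+1$. For large $q$, the Sobolev embedding gives $\|u_\theta\|_{C^s}\lesssim\|(-L_0)^{s'/2}u_\theta\|_{L^q}$. Under $\gamma$, the value $(-L_0)^{s'/2}u_\theta(y)$ is a centred normal variable. By \eqref{eigen}, its variance is at most $CN^{2s'+2}T^{-1}\log T\lesssim T^{-c}$. So $\|\theta\|_T\to0$ in probability, and the lemma applies. By Proposition~\ref{high} and \eqref{weyl}, the resulting lower bound is asymptotic to
\begin{gather*}
\frac{2\kappa}T\sum_{\omega_i<N}\omega_i^{-3}\sim\frac{2\kappa A_M\log N}T=(1-\epsilon)\,\frac\kappa{1+s}\,\frac{\Vol(M)}{2\pi^2}\,\frac{\log T}T.
\end{gather*}

\medskip\noindent
\textbf{Case 3:} $d>2(1+\alpha)$, H\"older balls. Let $N=N_T$. In a fixed chart place $n\asymp N^d$ copies $\chi_i$ of a smooth bump function of height one, shrunk by the factor $1/N$ and with disjoint supports. Put $\psi_i:=N^{-2}L_0\chi_i$. Then $\|\psi_i\|_{C^1}\lesssim N$ and
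\begin{gather*}
\|u_\theta\|_{C^s}\lesssim N^s\max_i|\theta_i|,\qquad
\|u_\theta\mu_0\|^2_{-1,\mu_0}=N^{-4}\sum_i\theta_i^2\mu_0(|\nabla\chi_i|^2)\asymp N^{-2-d}\sum_i\theta_i^2,\\
I_{\mu_0}(\psi_i)\lesssim\|\psi_i\|_2^{2-2\alpha}\|\nabla\psi_i\|_2^{2\alpha}\lesssim N^{2\alpha-d}.
\end{gather*}
Let the $\theta_i$ be independent, each with a fixed density rescaled to $[-cN^{-s},cN^{-s}]$. For small $c$ and large $T$, this prior is carried by $\Hscr^s(R)$, and $\|u_\theta\|_{C^1}\lesssim N^{1-s}$. By \eqref{trees},
\begin{gather*}
\Ee_\Qq(\theta_i-\bar\theta_i)^2\gtrsim\big(TN^{2\alpha-d}+N^2+N^{2s}\big)^{-1}\asymp N^{-2s}.
\end{gather*}
Now \eqref{dual} gives $\Rscr_T(\Hscr^s(R))\gtrsim N^{-2-2s}$.

\medskip\noindent
\textbf{Case 4:} $d>2(1+\alpha)$, Sobolev balls with $s>d+1$. Take $N$, $c_i$ and $\sigma_i$ from \eqref{pinsker}. For $\omega_i<N$ put
\begin{gather*}
\tau_i^2:=(1-\epsilon)^3\,\frac{\sigma_i^2c_i}{1-c_i},\qquad
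\|\theta\|_T:=\frac1R\Big(\sum\nolimits_i\omega_i^{2s}\theta_i^2\Big)^{\frac12}\vee\big(\|u_\theta\|_\infty\log T\big).
\end{gather*}
Then $\Mscr_T\subset\Sscr_T^s(R)$. We saw in the proof of Theorem~\ref{upper} that on this class $u$ is bounded in $C^2$ and small in $C^1$. By \eqref{pinsker2}, $\sum_i\omega_i^{2s}\tau_i^2\to(1-\epsilon)^3R^2$. Moreover, $\omega_i^{2s}\tau_i^2\lesssim T^{-1}N^m\omega_i^{s-1-2\alpha}$, whence
\begin{gather*}
\max_i\omega_i^{2s}\tau_i^2\lesssim N^{-d},\qquad\sum_i\omega_i^{2s-2}\tau_i^2\lesssim N^{-2}.
\end{gather*}
By the first bound, the variance of $\sum_i\omega_i^{2s}\theta_i^2$ under $\gamma$ tends to zero. By the second bound and $s-1>d/2$, we have $\gamma(\|u_\theta\|^2_\infty)\lesssim N^{-2}$. Thus $\gamma(\|\theta\|_T\leq1-\epsilon)\to1$, and Lemma~\ref{gauss} applies.

By Proposition~\ref{high}, $T\sigma_i^2I_{\mu_0}(e_i)\to1$ as $i\to\infty$. Any fixed number of terms contributes only $O(1/T)=o(\Pi(T))$ to the sums below. Therefore
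\begin{gather*}
\Rscr_T(\Sscr_T^s(R))\geq(1-o(1))\sum_{\omega_i<N}\frac{\omega_i^{-2}}{\sigma_i^{-2}+\tau_i^{-2}}\geq(1-o(1))(1-\epsilon)^3\sum_i\frac{\sigma_i^2}{\omega_i^2}\,c_i.
\end{gather*}
We conclude by \eqref{pinsker2}, letting $\epsilon\to0$.
\end{proof}

\section{The renormalization limit -- proof of Theorem~\ref{limit}}\label{sec-limit}

It remains to study the number $\Theta:=\int|\mathsf n|^2/\mathsf j\,\dd z$, for which $\kappa=(1+\Theta/2)^{-1}$.

\begin{lemma}\label{value}
If $(\alpha,d)=(1/2,3)$, then $\Theta=46/45$.
\end{lemma}

\begin{proof}
Here $\mathsf j(z)=\pi^{-2}|z|^{-4}$, so Plancherel's theorem gives
\begin{gather*}
\Theta=\pi^2\int|z|^4|\mathsf n(z)|^2\,\dd z=\frac1{8\pi}\int_{\real^3}|\Delta\widehat{\mathsf n}(\zeta)|^2\,\dd\zeta.
\end{gather*}
Put $r_1:=|\zeta|$, $r_2:=|\zeta-\xi|$, $a:=r_1+r_2\in[1,\infty)$ and $b:=r_1-r_2\in[-1,1]$. By \eqref{kappa}, $\widehat{\mathsf n}=1/a$. In three dimensions $\Delta a=2a/(r_1r_2)$, and the law of cosines gives $|\nabla a|^2=(a^2-1)/(r_1r_2)$. Hence
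\begin{gather*}
\Delta\widehat{\mathsf n}=-\frac{\Delta a}{a^2}+\frac{2|\nabla a|^2}{a^3}=-\frac2{a^3r_1r_2}.
\end{gather*}
Since $\widehat{\mathsf n}$ is Lipschitz, there is no singular part at $0$ or $\xi$. After integrating out the angle around $\xi$, the volume element is $2\pi r_1r_2\,\dd r_1\,\dd r_2=\pi r_1r_2\,\dd a\,\dd b$. With $r_1r_2=(a^2-b^2)/4$ and $t=1/a$, we get
\begin{align*}
\Theta&=2\int_1^\infty a^{-6}\int_{-1}^1\frac{\dd b}{a^2-b^2}\,\dd a=4\int_0^1t^5\artanh t\,\dd t\\
&=\frac23\int_0^1\frac{1-t^6}{1-t^2}\,\dd t=\frac23\Big(1+\frac13+\frac15\Big)=\frac{46}{45}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{range}
For all $\alpha\in(0,1)$ and $d\geq1$ one has $0<\Theta<2$. Moreover, $\Theta\to0$ as $\alpha\to1$, and $\Theta\to2$ as $\alpha\to0$.
\end{lemma}

\begin{proof}
Since $\widehat{\mathsf n}(0)=1$, we have $\Theta>0$. Recall that $\mathsf j=\int\mathsf p_t\,\ell(\dd t)$. By \eqref{nbridge} and the Cauchy--Schwarz inequality,
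\begin{align*}
\Theta&\leq\int_0^\infty\!\!\int|\mathsf b_t(z)|^2\mathsf p_t(z)\,\dd z\,\ell(\dd t)
=\int_0^\infty t^2\int_0^1\!\!\int_0^1\eup^{-t(a+b-2ab)}\,\dd a\,\dd b\,\ell(\dd t)\\
&=\alpha(1-\alpha)\int_0^1\!\!\int_0^1(a+b-2ab)^{\alpha-2}\,\dd a\,\dd b
=\alpha\int_0^1\frac{a^{\alpha-1}-(1-a)^{\alpha-1}}{1-2a}\,\dd a.
\end{align*}
The double integral in the second line stays bounded as $\alpha\to1$, so $\Theta\to0$. The last integrand is symmetric about $a=1/2$, and for $a\neq1/2$ it is strictly smaller than $a^{\alpha-1}+(1-a)^{\alpha-1}$. Indeed, for $a<1/2$ this inequality is equivalent to $a^\alpha<(1-a)^\alpha$. Integrating it, we find $\Theta<2$.

Let $Y$ be a standard normal vector in $\real^d$. Put $\psi(z):=1-\Ee\,\eup^{-\iup Y\cdot z}\in[0,1]$ and $F(z):=(1+\eup^{-\iup\xi\cdot z})\psi(z)$. We have $\widehat{\mathsf n}(0)=\widehat{\mathsf n}(\xi)=1$ and $0\leq\widehat{\mathsf n}(\zeta)\leq(|\zeta|\vee|\zeta-\xi|)^{2\alpha-2}\leq4$. As $\alpha\to0$, $\widehat{\mathsf n}\to0$ almost everywhere. Hence
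\begin{gather*}
\int\mathsf nF\,\dd z=2-\Ee\big[\widehat{\mathsf n}(Y)+\widehat{\mathsf n}(Y+\xi)\big]\to2.
\end{gather*}
Using $\int(1-\cos\zeta\cdot z)\,\mathsf j(z)\,\dd z=|\zeta|^{2\alpha}$, we also get
\begin{gather*}
\int|F|^2\mathsf j\,\dd z\leq2\int(1+\cos\xi\cdot z)\,\psi\,\mathsf j\,\dd z=2\big(\Ee|Y|^{2\alpha}+\Ee|Y+\xi|^{2\alpha}-1\big)\to2.
\end{gather*}
Since $|\int\mathsf nF|^2\leq\Theta\int|F|^2\mathsf j$, it follows that $\liminf_{\alpha\to0}\Theta\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
By Lemma~\ref{value}, $\kappa_{1/2,3}=(1+23/45)^{-1}=45/68$. Together with Theorems~\ref{upper} and~\ref{lower}, this proves a). Part b) follows from Lemma~\ref{range}.

Let $d<2(1+\alpha)$. The series $\sum_i\lambda_i^{-1-\alpha}$ converges by \eqref{weyl}. By \eqref{vbound}, $v_\mu(\phi_i)\leq2\lambda_i^{-\alpha}$ for all $i$. By Proposition~\ref{high} and $\kappa<1$, this inequality is strict for all large $i$. Hence $c_*(\mu)<\sum_i2\lambda_i^{-1-\alpha}$. Finally, Theorems~\ref{upper} and~\ref{lower} and the estimate \eqref{HS} show that, for $R\leq1$,
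\begin{gather*}
c_*(\mu_0)\leq\liminf_{T\to\infty}T\,\Rscr_T(\Hscr^s(R))\leq\limsup_{T\to\infty}T\,\Rscr_T(\Hscr^s(R))\leq(1+CR)\,c_*(\mu_0),
\end{gather*}
with $C$ independent of $R$. This completes the proof of c).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AM} Y.~A\"{\i}t-Sahalia, P.A.~Mykland: The effects of random and discrete sampling when estimating continuous-time diffusions. \emph{Econometrica} \textbf{71} (2003), 483--549.

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, G.~Tusn\'ady: On optimal matchings. \emph{Combinatorica} \textbf{4} (1984), 259--264.

\bibitem{AST} L.~Ambrosio, F.~Stra, D.~Trevisan: A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} \textbf{173} (2019), 433--477.

\bibitem{BL} E.N.~Belitser, B.Y.~Levit: On minimax filtering over ellipsoids. \emph{Math. Methods Statist.} \textbf{4} (1995), 259--273.

\bibitem{Chavel} I.~Chavel: \emph{Eigenvalues in Riemannian Geometry}. Academic Press, 1984.

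\bibitem{Davies} E.B.~Davies: \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem{Divol} V.~Divol: Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields} \textbf{183} (2022), 581--647.

\bibitem{DGNT} V.~Divol, H.~Gu\'erin, D.-T.~Nguyen, V.C.~Tran: Measure estimation on a manifold explored by a diffusion process. arXiv:2410.11777.

\bibitem{EK} S.N.~Ethier, T.G.~Kurtz: \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{Friedman} A.~Friedman: \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{GGW} F.~Gao, A.~Guillin, L.~Wu: Bernstein-type concentration inequalities for symmetric Markov processes. \emph{Theory Probab. Appl.} \textbf{58} (2014), 358--382.

\bibitem{GS} E.~Gassiat, G.~Stoltz: The van Trees inequality in the spirit of H\'ajek and Le Cam. \emph{Statist. Sci.} \textbf{39} (2024).

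\bibitem{GM} M.~Giaquinta, L.~Martinazzi: \emph{An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs}, 2nd ed. Edizioni della Normale, 2012.

\bibitem{GL} R.D.~Gill, B.Y.~Levit: Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1} (1995), 59--79.

\bibitem{GW} P.E.~Greenwood, W.~Wefelmeyer: Reversible Markov chains and optimality of symmetrized empirical estimators. \emph{Bernoulli} \textbf{5} (1999), 109--123.

\bibitem{JS} J.~Jacod, A.N.~Shiryaev: \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

\bibitem{Kut} Yu.A.~Kutoyants: \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer, 2004.

\bibitem{Lezaud} P.~Lezaud: Chernoff and Berry--Ess\'een inequalities for Markov processes. \emph{ESAIM Probab. Stat.} \textbf{5} (2001), 183--201.

\bibitem{NWB} J.~Niles-Weed, Q.~Berthet: Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} \textbf{50} (2022), 1519--1540.

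\bibitem{Penev} S.~Penev: Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. \emph{J. Statist. Plann. Inference} \textbf{27} (1991), 105--123.

\bibitem{Pinsker} M.S.~Pinsker: Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} \textbf{16} (1980), 120--133.

\bibitem{SC} L.~Saloff-Coste: Uniformly elliptic operators on Riemannian manifolds. \emph{J. Differential Geom.} \textbf{36} (1992), 417--450.

\bibitem{SSV} R.L.~Schilling, R.~Song, Z.~Vondra\v{c}ek: \emph{Bernstein Functions}, 2nd ed. De Gruyter, 2012.

\bibitem{SW} R.L.~Schilling, B.~Wu: Exact rate of convergence for the empirical measure of a subordinated process in $p$-Wasserstein distance. arXiv:2509.26188.

\bibitem{SS} A.~Seeger, C.D.~Sogge: On the boundedness of functions of (pseudo-)differential operators on compact manifolds. \emph{Duke Math. J.} \textbf{59} (1989), 709--736.

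\bibitem{TWZ} D.~Trevisan, F.-Y.~Wang, J.-X.~Zhu: Wasserstein asymptotics for empirical measures of diffusions on four dimensional closed manifolds. arXiv:2410.21981.

\bibitem{vdV} A.W.~van der Vaart: \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Wang} F.-Y.~Wang: Convergence in Wasserstein distance for empirical measures of non-symmetric subordinated diffusion processes. arXiv:2301.08420.

\bibitem{WW} F.-Y.~Wang, B.~Wu: Wasserstein convergence for empirical measures of subordinated diffusions on Riemannian manifolds. \emph{Potential Anal.} \textbf{59} (2023), 933--954.

\bibitem{WWZ} F.-Y.~Wang, B.~Wu, J.-X.~Zhu: Sharp $L^q$-convergence rate in $p$-Wasserstein distance for empirical measures of diffusion processes. arXiv:2408.09116.

\bibitem{WZ} F.-Y.~Wang, J.-X.~Zhu: Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{59} (2023), 437--475.

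\end{thebibliography}

\end{document}
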